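# A Short Proof of the Non-adaptive Sampling Bound for Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a function on $[0,1]^N$ which is uniformly within $\epsilon$ of a smooth function of $\ell$ unknown coordinates. Wojtaszczyk [9] showed that $C(\ell)(L+1)^\ell\ln N$ values of $f$, at points fixed in advance, give the accuracy of an $\ell$-dimensional grid of spacing $1/L$, up to a constant multiple of $\epsilon$. We give a short proof, under the same assumptions on the underlying approximation scheme, with the number of points stated in [9] and a smaller error constant. The algorithm is the best fit to the samples, and its analysis is a three-term identity.

## 1 Introduction

Sampling a function of $N$ variables on a full grid is out of the question when $N$ is large. If only $\ell$ of the variables matter, and we know which ones, a grid with $(L+1)^\ell$ points and spacing $h=1/L$ is enough. DeVore, Petrova and Wojtaszczyk [4] asked what it costs not to know them.

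In [9] this cost was reduced to a factor $C(\ell)\ln N$ for non-adaptive sampling. Suppose that $f$ is within $\epsilon$ of $g(x_{j_1},\dots,x_{j_\ell})$, where $g$ lies in the approximation class $\mathcal A^s$ of a linear grid scheme with norm at most $C_0$ (the assumptions are listed in Section 3). The main result of [9], Theorem 5.3, recovers $f$ from at most

$$2\binom{2\ell}{\ell}\ell e^\ell(L+1)^\ell\ln N \tag{1.1}$$

point values. We reprove it with the same bound (1.1). The errors compare as follows.

| | Algorithm | Uniform error |
|---|---|---|
| [9, Theorem 5.3] | select variables, then subsample | $(13C_0+1)\epsilon+\lvert g\rvert_{\mathcal A^s}h^s$ |
| Theorem 4.2 below | best fit to the samples | $(6C_0+1)\epsilon+\lvert g\rvert_{\mathcal A^s}h^s$ |

The proof in [9], which is the only earlier one we know, builds the points from separating families of partitions. It selects variables by estimating upper and lower envelopes of the data, and bounds the oscillation of $g$ in the variables that were missed. It then extracts a subsample and follows the signal and the perturbation through it separately.

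We never ask how good the selected variables are. If $U$ depends on a set $A$ of variables and $V$ on a set $B$, then $D=U-V$ satisfies

$$D(x)=D(\chi_Ax)-D(\chi_{A\cap B}x)+D(\chi_Bx), \tag{1.2}$$

where $\chi_S$ sets the coordinates outside $S$ to zero. Although $D$ may involve $2\ell$ variables, each term on the right involves at most $\ell$. So $\ell$-dimensional grids suffice to control $D$, and the $\ell$-dimensional scheme can be applied term by term. Hence any two functions of $\ell$ variables which fit the data give nearly the same approximant. The sample points come from one union bound.

The ingredients have a history. Points that are constant on the cells of a random partition are used in [4, 9], and such partitions come from perfect hashing [5]. The sets in [9] also have cells on which the points vanish. Identity (1.2) is an elementary instance of the anchored decomposition [6], which Tyagi and Vybíral [8] combine with hashing to learn sparse additive models. Passing from a discretization inequality to an error bound for the best fit is standard; see [7, Theorem 2.1] and [2]. For Boolean functions without noise, Damaschke [3] characterized the sets which determine every function of $\ell$ variables by the connectivity of certain bipartite graphs (see also [1]). In that language (1.2) is a path of length three. None of these results is assumed below.

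Section 2 constructs the points and Section 3 describes the scheme. The theorem is proved in Section 4. In Section 5 we show that the error bound also holds for the particular algorithm of [9], on every sample set allowed there.

### 1.1 Notation

We fix integers $1\le\ell<N$ and $L\ge1$, and put $h=1/L$, $\mathcal L=\{0,h,2h,\dots,1\}$ and $[n]=\{1,\dots,n\}$. An *$\ell$-set* is a subset of $[N]$ with $\ell$ elements. The restriction of a vector $x$ to the coordinates in $A$ is $x|A$. Functions are real-valued, and $\|\phi\|_{\mathcal D}=\sup_{\mathcal D}|\phi|$. For a sequence $\mathcal J=(j_1,\dots,j_\ell)$ of distinct elements of $[N]$ and a function $u$ on $\mathcal L^\ell$ or $[0,1]^\ell$, we write
$$I_{\mathcal J}u(x)=u(x_{j_1},\dots,x_{j_\ell}).$$

## 2 Combinatorial background

We call $\mathfrak B\subset\mathcal L^N$ *anchored* if, for all $\ell$-sets $A,B$ and every $x\in\mathcal L^N$, some point of $\mathfrak B$ coincides with $\chi_Ax$ on $A\cup B$.

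**Proposition 2.1.** *There is an anchored set whose cardinality is at most (1.1).*

*Proof.* Put $M=2\binom{2\ell}{\ell}\ell e^\ell\ln N$ and choose $m=\lfloor M\rfloor$ maps $\varphi:[N]\to[2\ell]$ independently and uniformly at random. Let $\mathfrak B$ consist of the points

$$(a_{\varphi(1)},\dots,a_{\varphi(N)}),\qquad a\in\mathcal L^\ell\times\{0\}^\ell,$$

for the chosen maps $\varphi$. There are at most $m(L+1)^\ell$ of them.

Say that $\varphi$ *serves* the pair $(A,B)$ if it maps $A$ bijectively onto $[\ell]$ and maps $B\setminus A$ outside $[\ell]$. In that case, setting $a_{\varphi(j)}=x_j$ for $j\in A$ gives a point equal to $\chi_Ax$ on $A\cup B$. So it is enough that every pair be served.

A random map serves a given pair with probability at least $p=\ell!\,(2\ell)^{-\ell}2^{-\ell}$. The probability that some pair is not served is therefore at most

$$N^{2\ell}(1-p)^m<\exp(2\ell\ln N-pm).$$

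It remains to check that $pm\ge2\ell\ln N$. The standard bounds $\ell!\ge\sqrt{2\pi\ell}\,(\ell/e)^\ell$ and $\binom{2\ell}{\ell}\ge4^\ell/(2\sqrt\ell)$ give $p\binom{2\ell}{\ell}e^\ell\ge\sqrt{\pi/2}>\frac54$. Also $m\ge\frac45M$, because $M\ge4e\ln2>5$. Together these give the required inequality. ∎

## 3 Approximation background

As in [4, 9], we are given linear operators $A_h$, for $h=1,\frac12,\frac13,\dots$, from functions on $\mathcal L^\ell$ to $C([0,1]^\ell)$. Of the properties assumed there we need three:

(i) $\|A_hu\|_{[0,1]^\ell}\le C_0\|u\|_{\mathcal L^\ell}$.

(ii) If $u$ is a function of the variables in a set $S\subset[\ell]$ alone, possibly empty, then so is $A_hu$.

(iii) $A_h$ commutes with permutations of the variables.

The class $\mathcal A^s$, $s>0$, consists of those $g\in C([0,1]^\ell)$ for which

$$|g|_{\mathcal A^s}=\sup_h h^{-s}\|g-A_h(g|\mathcal L^\ell)\|_{[0,1]^\ell}<\infty.$$

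For an $\ell$-set $A$, let $\mathcal F_A$ be the linear space of functions $U$ on $\mathcal L^N$ which depend only on the variables in $A$, that is, $U(x)=U(\chi_Ax)$. Let $\mathcal F$ be the union of these spaces. We pass from the grid to the cube by applying $A_h$ in the relevant variables:

$$EU=I_{\mathcal J}A_hu\qquad\text{if } U=I_{\mathcal J}u\in\mathcal F.$$

This does not depend on the representation of $U$. Indeed, by (iii) the order of $\mathcal J$ is irrelevant. If $U\in\mathcal F_A\cap\mathcal F_B$, then $U(x)=U(\chi_{A\cap B}x)$. List both $A$ and $B$ with the elements of $A\cap B$ first, in the same order. The two lists give the same $u$, and $u$ depends only on those first variables. By (ii) so does $A_hu$, and the two definitions of $EU$ agree.

Thus $E$ is linear on each $\mathcal F_A$, and (i) gives

$$\|EU-EV\|_{[0,1]^N}\le C_0\|U-V\|_{\mathcal L^N}\qquad\text{if $U,V$ lie in the same space }\mathcal F_A. \tag{3.1}$$

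## 4 Approximate case

On an anchored set, an estimate like (3.1) holds even when $U$ and $V$ depend on different variables.

**Proposition 4.1.** *If $\mathfrak B$ is anchored, then for all $U,V\in\mathcal F$*

$$\|EU-EV\|_{[0,1]^N}\le3C_0\|U-V\|_{\mathfrak B}.$$

*Proof.* Let $U\in\mathcal F_A$, $V\in\mathcal F_B$ and $D=U-V$. Since $D$ depends only on the variables in $A\cup B$ and $\mathfrak B$ is anchored, we have $|D|\le\|D\|_{\mathfrak B}$ at every grid point supported in $A$ or supported in $B$.

The functions $U_0(x)=U(\chi_{A\cap B}x)$ and $V_0(x)=V(\chi_{A\cap B}x)$ belong to both $\mathcal F_A$ and $\mathcal F_B$, and

$$(U-V_0)(x)=D(\chi_Ax),\qquad (V_0-U_0)(x)=-D(\chi_{A\cap B}x),\qquad (U_0-V)(x)=D(\chi_Bx).$$

So neighbours in the chain $U,V_0,U_0,V$ lie in a common space and differ by at most $\|D\|_{\mathfrak B}$. Apply (3.1) three times. ∎

The algorithm evaluates $f$ on $\mathfrak B$ and returns

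$$\hat f=EU,\qquad\text{where $U\in\mathcal F$ minimizes }\|f-U\|_{\mathfrak B}. \tag{4.1}$$

A minimizer exists because $\mathcal F$ is a finite union of finite-dimensional spaces, and any minimizer may be used. No knowledge of $\epsilon$, $s$, $g$ or $\mathcal J$ is required.

**Theorem 4.2.** *Let $(A_h)$ satisfy (i)–(iii) and let $\mathfrak B$ be anchored. Suppose that $f\in C([0,1]^N)$ satisfies $\|f-I_{\mathcal J}g\|_{[0,1]^N}\le\epsilon$ for some $\mathcal J$, $g\in\mathcal A^s$ and $\epsilon\ge0$. Then*

$$\|f-\hat f\|_{[0,1]^N}\le(6C_0+1)\epsilon+|g|_{\mathcal A^s}h^s.$$

*With the set from Proposition 2.1, the points depend only on $N,\ell,L$, and their number is at most (1.1).*

*Proof.* Let $G\in\mathcal F$ be the restriction of $I_{\mathcal J}g$ to $\mathcal L^N$. Then $EG=I_{\mathcal J}A_h(g|\mathcal L^\ell)$, so

$$\|f-EG\|_{[0,1]^N}\le\epsilon+|g|_{\mathcal A^s}h^s. \tag{4.2}$$

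By minimality $\|f-U\|_{\mathfrak B}\le\|f-G\|_{\mathfrak B}\le\epsilon$, and hence

$$\|U-G\|_{\mathfrak B}\le2\epsilon. \tag{4.3}$$

Proposition 4.1 now gives $\|EU-EG\|_{[0,1]^N}\le6C_0\epsilon$, which we add to (4.2). ∎

## 5 Notes and remarks

**The algorithm of [9].** Theorem 4.2 completes the proof of the sampling bound. Theorem 5.3 of [9] is worded for a specific algorithm, and we now show that this wording holds too.

In [9], $\mathfrak B\subset\mathcal L^N$ may be any set with the *Determining Property*: for $A,B\subset[N]$ with at most $\ell$ elements each, and $x,y\in\mathcal L^N$, there are $P,P'\in\mathfrak B$ with

$$P|B=x|B,\qquad P'|B=y|B,\qquad P|(A\setminus B)=P'|(A\setminus B). \tag{5.1}$$

Anchored sets have this property. After enlarging $A$ and $B$ to $\ell$-sets if necessary, their definition provides points equal to $\chi_Bx$ and $\chi_By$ on the original $A\cup B$.

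For each $\ell$-set $A$, the algorithm of [9] groups the points $P\in\mathfrak B$ by the value of $P|A$. On each group it fits $f$ by the average of its maximum and minimum, and it then selects the set $A$ with the smallest error. This is one way of finding a minimizer $U\in\mathcal F_A$ in (4.1). However, only $A$ is kept. For each $z\in\mathcal L^A$ one picks any $v_z\in\mathfrak B$ with $v_z|A=z$, and the output is $EF$, where $F(x)=f(v_{x|A})$.

**Proposition 5.1.** *Let $(A_h)$ and $f$ be as in Theorem 4.2, and let $\mathfrak B$ have the Determining Property. Then*

$$\|f-EF\|_{[0,1]^N}\le(5C_0+1)\epsilon+|g|_{\mathcal A^s}h^s.$$

*Proof.* Let $G\in\mathcal F_B$ be as above. Estimates (4.2) and (4.3) did not use that $\mathfrak B$ is anchored. The first step follows [9, Proposition 5.1]. If $x,y\in\mathcal L^N$ agree on $A\cap B$, then the points in (5.1) agree on $A$. So $U(P)=U(P')$, and (4.3) gives
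$$|G(x)-G(y)|=|G(P)-G(P')|\le4\epsilon.$$

Let $W(x)$ be the average of the maximum and minimum of $G(y)$ over all such $y$. Then $W\in\mathcal F_A\cap\mathcal F_B$ and $\|G-W\|_{\mathcal L^N}\le2\epsilon$. Consequently
$$|F(x)-W(x)|=|(f-W)(v_{x|A})|\le3\epsilon.$$
Apply (3.1) along the chain $F,W,G$ and add (4.2). ∎

**Details in [9].** We refer to the version of October 18, 2010.

- Its estimate (5.3) is printed without the factor $h^s$, which appears in its proof. We have proved the stronger form that includes this factor.
- Its set (2.3) uses a $2\ell$-separating family, for which the bound (2.1) of [9] gives $4\ell e^{2\ell}\ln N$ partitions. That calculation yields $2e^\ell$ times (1.1). We make no claim about the size of that particular set. The set of Proposition 2.1 attains (1.1) as printed, and works for both algorithms.
- Its proof uses an identity $R\tilde g=g|\mathcal L^\ell$, which can fail when the selected variables differ from the true ones. Neither argument above needs it.

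**Exact case and running time.** For $\epsilon=0$, Theorem 4.2 gives the error $|g|_{\mathcal A^s}h^s$, as if the variables were known. Section 4 of [9] treats this case by a separate, faster algorithm with a better dependence on $\ell$, which we have not revisited. In the approximate case (4.1) searches through all $\ell$-sets, as the algorithm of [9] does. The question of a numerically efficient method, raised in [9], is not addressed here.
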